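# Corruption and Overoptimization Provably Cause Verbosity in Offline RLHF/DPO Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPO-COV algorithm of Chen et al. (2025) treats corruption, overoptimization and verbosity as three problems, with one hyperparameter for each. We show that the first two create the third, even when the labels have no preference for length.

For general autoregressive models with KL coefficient $\beta\le1$, any change to the token distribution adds a label-free gradient that lowers the probability of stopping. The bound on $\beta$ is sharp.

For a log-linear language model with $d$ parameters and $N$ comparisons, we solve DPO-COV exactly in a high-dimensional limit. Sampling noise alone multiplies the response length of vanilla DPO by $1/(1-d/(\beta^2N))$. Below $N=d/\beta^2$, training drives the stopping probability to zero.

In the same model we obtain the exact minimax constant of the length-regularized generalization error. DPO-COV attains it, but it needs pessimism and, in general, a length penalty different from the one in the target objective.

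## 1 Introduction

Language models aligned by reinforcement learning from human feedback (RLHF) or direct preference optimization (DPO; Rafailov et al., 2023) have three well-studied weaknesses.

**Corruption.** Preference labels can be wrong. Bukharin et al. (2024) give each comparison its own logit shift and penalize the shifts in $\ell_1$ norm.

**Overoptimization.** The policy exploits errors in the estimated reward (Gao et al., 2023). A pessimistic regularizer, implemented as a supervised fine-tuning term, provably limits the damage (Z. Liu et al., 2024; Cen et al., 2024).

**Verbosity.** Aligned models write longer responses. This is usually attributed to length bias in the labels and treated with a length penalty (Singhal et al., 2023). Label bias seems to explain only part of the effect. Park et al. (2024) report DPO responses twice as long as the data, although chosen and rejected lengths differ by less than 10%.

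**Our Motivation.** Chen et al. (2025) combine the three remedies in DPO-COV and bound its length-regularized generalization error. In their analysis, verbosity enters as a known cost per token, and all rewards are bounded. It therefore does not say how long the learned responses are, or how the remedies interact.

> **Q:** *Can overoptimization and corruption cause verbosity when the labels are neutral about length? If so, by how much, and how should the three remedies be set together?*

### 1.1 Our Contributions

We first identify a mechanism that does not depend on the architecture. Any change to the token distribution pushes the end-of-sequence (EOS) logit down (Theorem 1). When stopping depends only on position, the learned length dominates the penalized reference length in likelihood-ratio order, and we find its exact tail exponent (Theorem 2). When the stopping rule is unrestricted, any misspecification of the token distribution makes the length diverge (Proposition 1).

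We then solve the finite-sample DPO-COV objective for a log-linear model. One scalar equation gives the response length and the sample size at which it diverges (Theorem 3). Finally, we prove a lower bound for all algorithms and a tuning of DPO-COV that matches it, including the constant (Theorem 4).

## 2 Preliminaries

**Autoregressive policies.** A response $a$ is a finite string of length $|a|\ge0$ over a finite vocabulary. We write $s\preceq a$ if $s$ is a prefix of $a$, and $s\prec a$ if it is a proper prefix. A policy is a pair $\pi=(q,h)$. At prefix $s$ it stops with probability $h(s)\in(0,1)$, and otherwise appends a token from $q(\cdot|s)$. We call $q$ the *token head* and $h$ the *stop head*. Prompts are i.i.d. and are omitted from the notation.

**Preference data.** Each of $N$ comparisons has independent responses $a_i^{(1)},a_i^{(-1)}\sim\pi_{\rm ref}$ and a label $y_i\in\{\pm1\}$ with

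$$\mathbb P(y_i=1\mid a_i^{(1)},a_i^{(-1)})=\sigma\big[r^*(a_i^{(1)})-r^*(a_i^{(-1)})+\xi_i\big].$$

Here $\sigma$ is the sigmoid, $r^*$ is the true reward, and the corruption $\xi_i$ may depend on the responses. The chosen and rejected responses are $a_i^+$ and $a_i^-$. The labels are **length-neutral** if $|a^+|$ and $|a^-|$ have the same law.

**DPO-COV.** Define the implicit reward $r^\pi(a)=\omega|a|+\beta\log[\pi(a)/\pi_{\rm ref}(a)]$. Algorithm 1 of Chen et al. (2025) minimizes

$$\psi_N(\pi)=\frac1N\sum_{i=1}^N\Big\{\varphi_\lambda\big[r^\pi(a_i^+)-r^\pi(a_i^-)\big]-\beta\eta\log\pi(a_i^+)\Big\},\tag{1}$$

where $\varphi_\lambda(u)=\min_\xi\{\lambda|\xi|-\log\sigma(u+\xi)\}$. This loss is convex, with $\varphi_\lambda'(u)=-\min\{\sigma(-u),\lambda\}$.

The hyperparameters $\lambda\in(0,1]$, $\eta\ge0$ and $\omega$ address corruption, overoptimization and verbosity respectively. Vanilla DPO has $\lambda=1$ and $\eta=\omega=0$.

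**Target.** A policy is judged by

$$J(\pi)=\mathbb E_\pi\big[r^*(a)-\omega_0|a|\big]-\beta\,{\rm KL}(\pi\|\pi_{\rm ref}),$$

with $J=-\infty$ if the divergence is infinite. Chen et al. set $\omega=\omega_0$. We allow the two to differ.

## 3 How Token Errors Become Length

In this section we fix one prompt, take $\lambda=1$, and study the population objective $\psi=\mathbb E\psi_N$.

**Assumption 1.** The functions $q_{\rm ref}$, $h_{\rm ref}$, $1-h_{\rm ref}$ and each token head $q$ considered are bounded away from zero.

This holds for any softmax network with bounded logits.

### 3.1 The Gradient of the EOS Logit

Let $h_b$ be the stop head obtained by adding $b$ to the EOS logit of $\pi_{\rm ref}$ at every prefix. Put

$$g(q)=\partial_b\,\psi(q,h_b)\big|_{b=0}.$$

If $g(q)>0$, gradient descent lowers every stopping probability.

**Theorem 1.** *Let Assumption 1 hold and $\omega=0$. The difference $g(q)-g(q_{\rm ref})$ depends neither on the labels nor on $\eta$. If $\beta\le1$, then*

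$$g(q)>g(q_{\rm ref})\qquad\text{for every }q\ne q_{\rm ref}.$$

*For every $\beta>1$, there is an example with the opposite inequality.*

**Remark:** The term $g(q_{\rm ref})$ is the labels' own preference about stopping, and it vanishes for fair-coin labels. Any change of tokens adds to it in the same direction, whether that change comes from signal, sampling noise or corruption.

### 3.2 The Learned Length Distribution

Suppose now that stopping depends only on position. A stop head is then a length law. Let $p=(p_t)_{t\ge0}$ be that of the reference.

We fix any token head $q$, for example a trained one, and minimize $\psi$ over length laws $\hat p$ with ${\rm KL}(p\|\hat p)<\infty$. Let $W_t$ be the likelihood ratio of $q$ to $q_{\rm ref}$ on $t$ tokens drawn from $q_{\rm ref}$.

**Theorem 2.** *Let Assumption 1 hold, let the labels be length-neutral, and let $\eta=0$ and $\omega\ge0$. There is a positive sequence $(\rho_t)$, independent of the labels and of $\omega$, with the following properties.*

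*(a) If $\sum_tp_te^{-\omega t/\beta}\rho_t<\infty$, the unique minimizer is*

$$\hat p_t\propto p_t\,e^{-\omega t/\beta}\rho_t .$$

*Otherwise there is no minimizer, and $\hat p_t\to0$ for every $t$ along every minimizing sequence.*

*(b) If $\beta\le1$, then $\rho_{t+1}\ge\rho_t$. Equality holds if and only if $q=q_{\rm ref}$ at all prefixes of length $t$.*

*(c) If $-t^{-1}\log W_t\to\kappa$ in probability, then $t^{-1}\log\rho_t\to\kappa$.*

**Remark:** If $r^*$ is bounded and independent of length under $\pi_{\rm ref}$, the ideal length law for $\omega_0=\omega$ is proportional to $p_te^{-\omega t/\beta}$. So $\rho_t$ is exactly the excess weight on length $t$.

The constant $\kappa$ is the divergence ${\rm KL}(q_{\rm ref}\|q)$ per token. If $p_t\propto e^{-\mu t}$, a minimizer exists for $\omega>\beta(\kappa-\mu)$ and does not exist for $\omega<\beta(\kappa-\mu)$.

With a richer stop head, no length penalty is enough.

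**Proposition 1.** *Let Assumption 1 hold, with $r^*$ bounded, $\xi=0$, $\eta=0$ and $\omega\ge0$. Let $q^*$ be the token head of $\pi^*\propto\pi_{\rm ref}\,e^{(r^*-\omega|a|)/\beta}$. Minimize $\psi$ over all stop heads and over a nonempty class of token heads whose pointwise closure omits $q^*$. Then $\mathbb E_\pi|a|\to\infty$ along every minimizing sequence.*

**Comparison with Existing Works.** Lu et al. (2024) and W. Liu et al. (2024) proposed that DPO has an algorithmic dependence on length, based on gradient calculations and experiments. A recent preprint (arXiv:2612.23080) studies the gradient along a constant reward per token, and the equilibrium produced by the length gaps of the labelled pairs. To our knowledge, no earlier result gives a sign for every token head, the threshold $\beta=1$, or the law of the learned length.

**Technical Novelty.** Rafailov et al. (2024) observed that the implicit reward of DPO has mean $-\beta\,{\rm KL}(\pi_{\rm ref}\|\pi)$ under the reference. Thus changing the tokens lowers the implicit reward of long responses on average. Length-neutral labels force the stop head to compensate.

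A statement about means does not control the nonlinear DPO loss. We use instead that $W_t$ is a martingale and that $x\mapsto\sigma(\beta\log x+c)$ is concave exactly when $\beta\le1$.

## 4 Exact Finite-Sample Analysis of Offline DPO-COV

We now train both heads on the same finite sample.

**Assumption 2 (Log-linear model).**

- The reference stops with constant probability $1/(L+1)$, so its mean length is $L$.
- Each token has an embedding $\phi\in\mathbb R^d$, which may depend on the prompt and prefix. Under $q_{\rm ref}$, the next embedding always has the same law $\nu$, with mean zero and covariance $I$.
- The policies have a constant stop head $h\in(0,1)$ and token head $q_\theta=q_{\rm ref}\,e^{\theta^\top\phi-A(\theta)}$, where $\theta\in\mathbb R^d$ and $A(\theta)=\log\mathbb E_\nu e^{\theta^\top\phi}$.
- The labels are clean, and $r^*(a)=\beta\,m^{*\top}M(a)$, where $M(a)=L^{-1/2}\sum_{t=1}^{|a|}\phi_t$.

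The true reward has mean zero at every length. We call $S=\|m^*\|^2/2$ the signal strength.

**Assumption 3 (Scaling).** We let $N,d,L\to\infty$ and $\beta\to0$, with

$$\frac{d}{\beta^2N}\to\gamma\in[0,\infty),\qquad d\log^3N=o(N).$$

The quantities $S$, $\lambda$, $\bar\eta=2\eta/\beta$, $\bar\omega=\omega L/\beta\in\mathbb R$ and $\bar\omega_0=\omega_0L/\beta$ are fixed. The function $A_L(m)=LA(m/\sqrt L)$ satisfies $A_L(m)-\|m\|^2/2\to0$ uniformly on balls of fixed radius.

By Taylor expansion, the last condition holds if $\nu$ is uniformly sub-Gaussian or if $\max\|\phi\|^2=o(L)$. The small scale of $r^*$ is forced by the target, since $\sup J$ is eventually infinite when $S>1+\bar\omega_0$. Random limits below are in probability.

### 4.1 Response Length

**Theorem 3.** *Under Assumptions 2 and 3, the following hold with probability tending to one.*

*(a) Let $\lambda>1/2$, and suppose $\bar\eta>0$ or $S+\gamma<1+\bar\omega$. Then (1) has a minimizer $\hat\pi$, and $\mathbb E_{\hat\pi}|a|/L\to\ell$, the unique positive solution of*

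$$\frac1\ell=1+\bar\omega+\bar\eta(\ell-1)-\frac{S+\gamma}{(1+\bar\eta\ell)^2}.\tag{2}$$

*(b) Let $\lambda>1/2$, $\eta=0$ and $S+\gamma>1+\bar\omega$. Then (1) has no minimizer, and $h\to0$ along every minimizing sequence.*

*(c) Let $\lambda<1/2$ and $\bar\eta>0$. Then (1) has a minimizer, and $\mathbb E_{\hat\pi}|a|/L\to\ell=1$ for every $\bar\omega$.*

*Put $\alpha=1/(1+\bar\eta\ell)$ in case (a) and $\alpha=2\lambda/\bar\eta$ in case (c). In both cases,*

$$\frac{J(\hat\pi)}\beta\to j(\alpha,\ell):=1+\log\ell-\ell\big[1+\bar\omega_0-2\alpha S+\alpha^2(S+\gamma)\big].\tag{3}$$

**Overoptimization causes verbosity.** Take $r^*=0$ and $\omega_0=0$. The labels are fair coins, and the reference is optimal. For $\gamma<1$, vanilla DPO nevertheless returns

$$\mathbb E_{\hat\pi}|a|\sim\frac{L}{1-d/(\beta^2N)}.$$

For $\gamma>1$, the probability of every response tends to zero, including every chosen response. At $\beta=0.05$, the value used by Chen et al., the threshold formula gives 400 comparisons per parameter.

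Two-stage RLHF behaves in the same way when its reward is linear in $M(a)$ and $|a|$. It returns the same policy for $\gamma<1$. For $\gamma>1$, its fitted reward has an infinite partition function.

**Corruption causes verbosity.** Take $r^*=0$, let $\nu$ be symmetric, and set

$$\xi_i=\beta\,m^\top\big[M(a_i^{(1)})-M(a_i^{(-1)})\big],\qquad \|m\|^2/2=S.$$

These labels are exactly length-neutral, and $\mathbb E|\xi_i|\le2\beta\sqrt S$. They have the law in Assumption 2, so the length conclusions of Theorem 3 apply. For any fixed $c>2$, a mean corruption budget of $c\beta$ therefore makes vanilla DPO diverge even when $\gamma=0$. No noise model with $\lambda>1/2$ prevents this.

**The remedies interact.** Any $\bar\eta>0$ removes the divergence, so pessimism treats verbosity. It also pulls the length toward that of the data. With $\lambda<1/2$, this pull cancels the length penalty completely.

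### 4.2 Minimax Generalization Error

Assume $\gamma>0$ and $0<S<1+\bar\omega_0$. Define

$$\Delta=1+\bar\omega_0-S,\qquad \ell_\star=\Big(\Delta+\frac{S\gamma}{S+\gamma}\Big)^{-1},\qquad \mathcal E_\star=\log\Big(1+\frac{S\gamma}{(S+\gamma)\Delta}\Big).$$

Let $\mathcal E(\pi)=[\max_{\pi'}J(\pi')-J(\pi)]/\beta$, where the maximum is over all policies.

**Theorem 4.** *Let Assumptions 2 and 3 hold.*

*(a) Fix $\epsilon>0$ and any algorithm, which may know $S$ and may output any policy. There is a sequence of true rewards with signal strength $S$ for which $\mathcal E(\hat\pi)\ge\mathcal E_\star-\epsilon$ with probability tending to one.*

*(b) DPO-COV with $\lambda>1/2$ achieves $\mathcal E(\hat\pi)\to\mathcal E_\star$ when*

$$\bar\eta=\frac{\gamma}{S\ell_\star},\qquad\bar\omega=\bar\omega_0+\bar\eta(1-\ell_\star).\tag{4}$$

*Every other pair $(\bar\eta,\bar\omega)$ covered by Theorem 3(a) has strictly larger limiting error.*

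**Remark:** The choice $\omega=\omega_0$ is thus suboptimal unless $\ell_\star=1$. If responses should be shortened ($\ell_\star<1$), the penalty must exceed its target value. If $\ell_\star>1$, it must be smaller, and it can be negative.

Equations (2) and (3) give the following comparison.

| Tuning | Limit of $\mathbb E_{\hat\pi}\lvert a\rvert/L$ | Limit of $\mathcal E(\hat\pi)$ |
|---|---|---|
| $\eta=0$, $\omega=\omega_0$ (for $\gamma<\Delta$) | $1/(\Delta-\gamma)$ | $\frac{2\gamma}{\Delta-\gamma}+\log(1-\frac\gamma\Delta)$ |
| $\eta=0$, best penalty $\bar\omega=\bar\omega_0+2\gamma$ | $1/(\Delta+\gamma)$ | $\log(1+\frac\gamma\Delta)$ |
| Eq. (4) | $\ell_\star$ | $\mathcal E_\star$ |

The second row shows that a length penalty also treats overoptimization. Without pessimism, the best extra penalty is $2d/(\beta NL)$ per token, whatever the signal strength. It helps even when length has no cost.

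**Comparison with Existing Works.** Chen et al. (2025), Z. Liu et al. (2024) and Cen et al. (2024) prove $\widetilde O(N^{-1/2})$ bounds. Zhao et al. (2024) and Ji et al. (2026) give sharper rates and lower bounds for KL-regularized problems. These results determine orders of magnitude and assume bounded rewards, which excludes the divergence in Theorem 3(b). Theorem 4 concerns a more specific model, but it has unbounded rewards and matching constants.

Kwa et al. (2024) show that KL regularization fails if the reward error is heavy-tailed. Here the error has exponential tails and is produced by the estimator itself.

**Technical Novelty.** The shrinkage factor $S/(S+\gamma)$ and the spherical prior come from Gaussian estimation theory (James and Stein, 1961; Pinsker, 1980). Localization by convexity follows Pollard (1991). Our additions are a parametrization in which non-termination is the boundary of a convex set, and a reduction of an arbitrary output policy to one estimated direction.

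## 5 Conclusion

DPO turns errors in the token distribution into length, so overoptimization and corruption cause verbosity without any length bias in the labels. In the log-linear model, pessimism and the length penalty each address both overoptimization and verbosity. Tuned together, they are asymptotically minimax.

**Limitations:** Both responses are drawn from the reference, and early stopping of training is not modelled. Theorem 1 is local in the stop head. Theorems 3 and 4 need a homogeneous embedding law and weak preferences. Theorem 3 omits $\lambda=1/2$ and, when $\eta=0$, the cases $\lambda<1/2$ and $S+\gamma=1+\bar\omega$. We report no experiments.

# Appendix

## A Supporting Lemmas

For an integrable reward $r$ and independent $a,a'\sim\pi_{\rm ref}$, define

$$\Phi(r)=\mathbb E\log\Big[2\cosh\frac{r(a)-r(a')}2\Big],\qquad f_r(x)=\mathbb E\,\sigma\big[\beta\log x-r(a')\big].$$

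**Lemma 1.** *For $\lambda=1$,*

$$\psi(\pi)=\Phi(r^\pi)-\tfrac12\mathbb E\big[r^\pi(a^+)-r^\pi(a^-)\big]-\beta\eta\,\mathbb E\log\pi(a^+).\tag{5}$$

*Along a path of rewards whose derivative $\dot r$ is dominated by an integrable function,*

$$\dot\Phi=2\,\mathbb E\big[\big(f_r(e^{r(a)/\beta})-\tfrac12\big)\dot r(a)\big].\tag{6}$$

*The function $f_r$ increases strictly from 0 to 1 on $(0,\infty)$. It is strictly concave if $\beta\le1$.*

*Proof.* We have $-\log\sigma(u)=\log[2\cosh(u/2)]-u/2$. The first term is even, so it does not depend on which response was chosen. This gives (5). Its derivative is $\sigma(u)-1/2$, and exchangeability of $a,a'$ gives (6).

Finally, $\sigma(\beta\log x-r)=x^\beta/(x^\beta+e^r)$ is an increasing, strictly concave function of $x^\beta$. The map $x\mapsto x^\beta$ is strictly increasing, and it is concave for $\beta\le1$. ∎

The remaining lemmas use Assumptions 2 and 3. Represent the policy $(q_\theta,h)$ by $z=(m,k)$, where

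$$m=\sqrt L\,\theta,\qquad k=\bar\omega-A_L(m)+L\log\frac{1-h}{1-h_{\rm ref}}.$$

Put $Z(a)=(M(a),\,|a|/L-1)$, and define

$$D_L(z)=L\log(1+1/L)+\bar\omega-k-A_L(m),\qquad D(z)=1+\bar\omega-k-\|m\|^2/2,$$

$$\Psi_L(z)=\log\mathbb E_{\rm ref}\,e^{z^\top Z-\bar\omega|a|/L},\qquad\Psi(z)=-k-\log D(z).$$

**Lemma 2.** *(i) Policies correspond bijectively to the open convex set $\mathcal Z=\{D_L>0\}$, with*

$$h=1-e^{-D_L/L},\qquad r^\pi=\beta\big[z^\top Z-\Psi_L(z)\big].$$

*The convex function $\Psi_L$ is finite exactly on $\mathcal Z$.*

*(ii) For fixed $R$, uniformly on $\{\|z\|\le R,\ D\ge1/R\}$, we have $\Psi_L=\Psi+o(1)$, $\mathbb E_\pi|a|/L=1/D+o(1)$ and*

$$\frac{J(\pi)}\beta=1-\log D-\frac{1+\bar\omega_0-m^\top m^*+\|m\|^2/2}{D}+o(1).$$

*(iii) Under $\pi_{\rm ref}$, the variables $u^\top Z$ with $\|u\|\le1$ are uniformly sub-exponential.*

*Proof.* The embeddings are i.i.d. and independent of the length. Multiplying the token and stopping probabilities gives

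$$\log\frac{\pi(a)}{\pi_{\rm ref}(a)}=m^\top M(a)+(k-\bar\omega)\frac{|a|}L+\log[(L+1)h].$$

The formula for $h$ is the definition of $k$ rearranged. Normalization gives $\Psi_L=-k-\log[(L+1)h]$. The series defining $e^{\Psi_L}$ is geometric with ratio $e^{-D_L/L}$, so it diverges off $\mathcal Z$. This proves (i).

Since $D_L-D\to0$ uniformly on bounded sets, $(L+1)h=D+o(1)$. This gives the limits of $\Psi_L$ and of $\ell_\pi:=\mathbb E_\pi|a|/L=(1-h)/(hL)$.

Suppose $|A_L(m)-\|m\|^2/2|\le\epsilon$ on the ball of radius $R+1$. Convexity bounds each directional derivative by a difference quotient of step $\delta\le1$. Hence $\|\nabla A_L(m)-m\|\le\delta/2+2\epsilon/\delta$ for $\|m\|\le R$. It follows that

$$\mathbb E_\pi M=\ell_\pi\nabla A_L(m)=m/D+o(1).$$

Averaging the log-ratio above now gives

$${\rm KL}(\pi\|\pi_{\rm ref})=\frac{1+\|m\|^2/2}D-1+\log D+o(1),$$

which proves (ii).

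For (iii), apply (ii) with $\bar\omega=0$. It shows that $\mathbb E_{\rm ref}\,e^{z^\top Z}$ is uniformly bounded on $\|z\|\le1/4$. ∎

Let $X_i=Z(a_i^{(1)})-Z(a_i^{(-1)})$. Its covariance is $\Sigma=2\,{\rm diag}(I,1+1/L)$. Define

$$\tilde z=(\tilde m,\tilde k)=\frac1{\beta N}\sum_iy_iX_i,\qquad\bar Z^+=\frac1N\sum_iZ(a_i^+).$$

**Lemma 3.** *Uniformly over $m^*$ with signal strength $S$,*

$$\tilde k\to0,\qquad\tilde m^\top m^*\to2S,\qquad\|\tilde m\|^2\to2(S+\gamma),\qquad\|\bar Z^+\|\to0.$$

*Proof.* Let $z^*=(m^*,0)$. Using $|\tanh x-x|\le|x|^3/3$ and Lemma 2(iii),

$$\mathbb E\tilde z=\beta^{-1}\mathbb E\big[X\tanh(\beta z^{*\top}X/2)\big]=z^*+O(\beta^2)$$

in Euclidean norm.

Put $Y=yX-\mathbb E[yX]$ and $\zeta=\tilde z-\mathbb E\tilde z$. The covariance $C$ of $Y$ has norm $O(1)$ and trace $2d+O(1)$. Also $\mathbb E\|Y\|^4=O(d^2)$. Thus $\mathbb E\|\zeta\|^2\to2\gamma$, and

$${\rm Var}\|\zeta\|^2\le\frac{N\,\mathbb E\|Y\|^4+2N^2\,{\rm tr}\,C^2}{\beta^4N^4}=O\Big(\frac1N+\frac1d\Big).$$

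For a deterministic unit vector $u$, we have $\mathbb E(u^\top\zeta)^2=O(1/(\beta^2N))\to0$. The first three limits follow.

For the last one, write

$$\bar Z^+=\frac1{2N}\sum_i\big[Z(a_i^{(1)})+Z(a_i^{(-1)})\big]+\frac\beta2\tilde z.$$

The first term has mean square $O(d/N)$, and the second tends to zero. ∎

**Lemma 4.** *Let $\lambda\ne1/2$, $\chi=\mathbb 1\{\lambda>1/2\}$ and $c_\lambda=\min\{2\lambda,1\}$. For fixed $R$, uniformly on $\|z\|\le R$,*

$$\frac2{\beta^2N}\sum_i\big[\varphi_\lambda(\beta y_iz^\top X_i)-\varphi_\lambda(0)\big]=\frac\chi2\|z\|^2-c_\lambda z^\top\tilde z+o_P(1).$$

*The error has a bound that does not depend on the labels.*

*Proof.* The loss is smooth near zero and has a Lipschitz derivative. Hence

$$\big|\varphi_\lambda(u)-\varphi_\lambda(0)+c_\lambda u/2-\chi u^2/8\big|\le C_\lambda\min\{u^2,|u|^3\}.$$

Put $\hat\Sigma=N^{-1}\sum_iX_iX_i^\top$ and $u_i=z^\top X_i$. It suffices to show

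$$\|\hat\Sigma-\Sigma\|\to0,\qquad\sup_{\|z\|\le R}\frac1N\sum_i\min\{u_i^2,\beta|u_i|^3\}\to0.\tag{7}$$

*First limit.* Lemma 2(iii) and a union bound over coordinates give $\mathbb P(\|X\|^2>B)\le N^{-2}$ for some $B=O(d\log^2N)$. With probability tending to one, truncation at this level changes no sample. By Cauchy–Schwarz, it changes $\Sigma$ by $o(1)$ in norm.

We use the matrix Bernstein inequality (Tropp, 2012). For independent centered symmetric $n\times n$ matrices with $\|H_i\|\le B$ and $\|\sum_i\mathbb EH_i^2\|\le v$, it states that

$$\mathbb P\Big(\Big\|\sum_iH_i\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2/2}{v+Bt/3}\Big).$$

For the centered truncated outer products, $v=O(NB)$. Take $t=\epsilon N$. The bound tends to zero because $d\log^3N=o(N)$.

*Second limit.* Fix $b>0$. The function $\min\{u^2,b^2\}$ is $2b$-Lipschitz and vanishes at zero. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give, with independent signs $\varepsilon_i$,

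$$\mathbb E\sup_{\|z\|\le R}\Big|\frac1N\sum_i\min\{u_i^2,b^2\}-\mathbb E\min\{u_1^2,b^2\}\Big|\le8bR\,\mathbb E\Big\|\frac1N\sum_i\varepsilon_iX_i\Big\|=O\big(\sqrt{d/N}\big).$$

Together with the first limit, this yields, uniformly in $z$,

$$\frac1N\sum_i(u_i^2-b^2)_+\le\frac{\mathbb Eu_1^4}{b^2}+o_P(1).$$

Now use $\min\{u^2,\beta|u|^3\}\le2(u^2-b^2)_++\sqrt2\,\beta bu^2$. Letting $N\to\infty$ and then $b\to\infty$ proves (7). ∎

## B Proof of Theorem 1

Write $h=h_{\rm ref}$. Let $W(s)$ be the product of $q/q_{\rm ref}$ along the string $s$. At $b=0$ we have $r^\pi=\beta\log W$, and

$$U(a):=\partial_b\log\pi(a)=\sum_{s\preceq a}\big(\mathbb 1\{a=s\}-h(s)\big).$$

At every $b$, this derivative is bounded by the integrable function $|a|+1$.

Since $U$ does not depend on $q$, neither do the derivatives of the last two terms of (5). For $q=q_{\rm ref}$, the derivative (6) vanishes. Hence, with $f=f_{\beta\log W}$,

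$$g(q)-g(q_{\rm ref})=2\beta\,\mathbb E\big[\big(f(W(a))-\tfrac12\big)U(a)\big].$$

This involves neither the labels nor $\eta$. Condition each summand of $U$ on reaching $s$. Fubini's theorem gives

$$g(q)-g(q_{\rm ref})=2\beta\sum_s\mathbb P(s\preceq a)\,h(s)[1-h(s)]\Big\{f(W(s))-\mathbb E\big[f(W(a))\mid s\prec a\big]\Big\}.\tag{8}$$

The policy $(q,h)$ terminates almost surely, so $\mathbb E[W(a)\mid s\prec a]=W(s)$. If $\beta\le1$, Lemma 1 and Jensen's inequality make every term of (8) nonnegative. The term of the empty prefix vanishes only if $W\equiv1$, that is, only if $q=q_{\rm ref}$.

**Sharpness.** For $\beta>1$, the function $f_0(x)=x^\beta/(1+x^\beta)$ is strictly convex near zero. Fix $x_0\in(0,1)$ with

$$f_0(x_0/2)+f_0(3x_0/2)>2f_0(x_0).$$

Use the vocabulary $\{0,1\}$ and the following heads.

- At the empty prefix, $q_{\rm ref}(0)=\delta$ and $q(0)=\delta x_0$.
- At the prefix $0$, $q_{\rm ref}=(\frac12,\frac12)$ and $q=(\frac14,\frac34)$.
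- Elsewhere both token heads are uniform.
- At every nonempty prefix, $h=\frac12$.

We have $W(a')=1+O(\delta)$ except with probability at most $\delta$. So $f\to f_0$ pointwise as $\delta\to0$, uniformly in $h(\emptyset)$.

For a small fixed $\delta$, the term $s=0$ of the sum in (8) is negative and stays away from zero as $h(\emptyset)\to0$. The other nonempty prefixes contribute zero. The empty prefix contributes at most $h(\emptyset)$. The sum is therefore negative for small $h(\emptyset)$. ∎

## C Proof of Theorem 2

**(a)** Up to an additive constant, $r^\pi(a)=c_{|a|}+\beta\log W(a)$, where $c_0=0$ and

$$\hat p_t\propto p_t\,e^{(c_t-\omega t)/\beta}.$$

The admissible laws correspond to the sequences $c\in L^1(p)$ for which these weights are summable. Length-neutrality gives $\mathbb Ec_{|a^+|}=\mathbb Ec_{|a^-|}$. By (5), $\psi$ equals $\Phi$ plus a constant. We regard $\Phi$ as a function of $c$.

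First minimize $\Phi$ over all sequences with $c_0=0$. It is finite exactly on $L^1(p)$, and Lipschitz there. By Fatou's lemma it is lower semicontinuous under pointwise convergence. The pairs with lengths $(t,0)$ show that it is strictly convex and that

$$\Phi(c)\ge\tfrac12p_0p_t\big(|c_t|-\beta\,\mathbb E|\log W_t|\big).$$

Its sublevel sets are thus compact under pointwise convergence. It has a unique minimizer $c^\circ$, and every minimizing sequence converges pointwise to $c^\circ$. Set $\rho_t=e^{c_t^\circ/\beta}$. This depends neither on the labels nor on $\omega$.

The truncations $\min\{c^\circ,n\}$ are admissible and converge to $c^\circ$ in $L^1(p)$. So the infimum over admissible sequences is also $\Phi(c^\circ)$. It is attained exactly when $c^\circ$ is admissible. Otherwise, by Fatou's lemma, the normalizing sums tend to infinity along every minimizing sequence, and each $\hat p_t\to0$.

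**(b)** Let $f$ be the function of Lemma 1 at $c^\circ$. Since $\Phi$ is invariant under constant shifts, its derivative vanishes in every coordinate, including $c_0$. By (6),

$$\mathbb Ef(\rho_tW_t)=\tfrac12\qquad\text{for all }t\ge0.\tag{9}$$

The sequence $W_t$ is a martingale. For $\beta\le1$, Jensen's inequality and (9) give

$$\mathbb Ef(\rho_tW_{t+1})\le\mathbb Ef(\rho_tW_t)=\mathbb Ef(\rho_{t+1}W_{t+1}).$$

As $f$ is strictly increasing, $\rho_t\le\rho_{t+1}$. By strict concavity, equality holds exactly when $W_{t+1}=W_t$ almost surely.

**(c)** Suppose $t^{-1}\log\rho_t\ge\kappa+\epsilon$ along a subsequence. Then $\rho_tW_t\to\infty$ in probability along it, so $\mathbb Ef(\rho_tW_t)\to1$. This contradicts (9). A subsequence with $t^{-1}\log\rho_t\le\kappa-\epsilon$ gives the limit zero, which also contradicts (9). ∎

## D Proof of Proposition 1

We first show that the infimum of $\psi$ is $\psi(\pi^*)$. The difference $\psi(\pi)-\psi(\pi^*)$ is the expected KL divergence between the true and fitted label laws, so it is nonnegative.

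Fix $q$ in the class, and let $Q(a)$ be the product of its token probabilities along $a$. Then $G(a):=\pi^*(a)/Q(a)\le C^{|a|}$ for some $C\ge1$. Put $\epsilon_n=1/[2(n+1)C^n]$ and

$$h_n(a)=\frac{\epsilon_nG(a)}{1-\epsilon_n\sum_{s\prec a}G(s)}\in(0,1)\qquad\text{for }|a|\le n.$$

At longer prefixes, let $h_n=h_{\rm ref}$.

The survival probabilities telescope, so $\pi_n=(q,h_n)$ satisfies $\pi_n(a)=\epsilon_n\pi^*(a)$ for $|a|\le n$. Along every token sequence, the probability of passing length $n$ is at least $1/2$. Assumption 1 then gives

$$\Big|\log\frac{\pi_n(a)}{\epsilon_n\pi^*(a)}\Big|=O(|a|)\qquad\text{for }|a|>n.$$

The loss is Lipschitz, and $\mathbb E_{\rm ref}[|a|\mathbb 1\{|a|>n\}]\to0$. Hence $\psi(\pi_n)\to\psi(\pi^*)$.

Now let $(\pi_n)$ be any minimizing sequence. Every pair of responses has positive probability, so

$$\pi_n(a)/\pi_n(a')\to\pi^*(a)/\pi^*(a')\qquad\text{for all }a,a'.$$

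A subsequence with bounded mean length would be tight, and would therefore converge to $\pi^*$ in total variation. Its token heads $\pi_n(sv\preceq a)/\pi_n(s\prec a)$ would converge pointwise to $q^*$. This is excluded by assumption. ∎

## E Proof of Theorem 3

By Lemma 2(i), the function $2\psi_N/\beta^2$ equals, up to a constant, the convex function

$$G_N(z)=\frac2{\beta^2N}\sum_i\big[\varphi_\lambda(\beta y_iz^\top X_i)-\varphi_\lambda(0)\big]+\bar\eta\big[\Psi_L(z)-z^\top\bar Z^+\big].$$

By Lemmas 2–4, $G_N-G\to0$ uniformly on bounded sets on which $D$ is bounded below by a positive constant, where

$$G(z)=\frac\chi2\|z\|^2-c_\lambda z^\top\tilde z+\bar\eta\Psi(z).$$

If $\bar\eta=0$, both functions extend to $\mathbb R^{d+1}$, and the convergence is uniform on all bounded sets.

For a direction $v=(v_m,v_k)$,

$$\nabla\Psi=\Big(\frac mD,\ \frac1D-1\Big),\qquad v^\top\nabla^2\Psi\,v=\frac{\|v_m\|^2}D+\frac{(v_k+m^\top v_m)^2}{D^2}.$$

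So if $\chi=1$ or $\bar\eta>0$, then $G$ is strongly convex on bounded convex subsets of its domain. The constant does not depend on $d$.

**Cases (a) and (c).** The left side of (2) decreases strictly from $\infty$ to 0. The right side is continuous, nondecreasing and eventually positive. So the root is unique.

Define $\bar z=(\alpha\tilde m,\bar k)$, where

$$\bar k=\bar\eta(1-\ell)\ \text{ in case (a)},\qquad\bar k=\bar\omega-\alpha^2(S+\gamma)\ \text{ in case (c)}.$$

In both cases, Lemma 3 gives $D(\bar z)\to1/\ell$. Therefore

$$\nabla G(\bar z)=\Big(\big[(\chi+\bar\eta\ell)\alpha-c_\lambda\big]\tilde m,\ \ \chi\bar k+\bar\eta(\ell-1)\Big)+o_P(1)=o_P(1).$$

Fix a small $\delta>0$. Strong convexity and uniform approximation give, for some $c>0$,

$$\min_{\|z-\bar z\|=\delta}G_N(z)-G_N(\bar z)\ge c\delta^2-o_P(1).$$

When this is positive, convexity implies that $G_N$ has a minimizer and that all minimizers lie within $\delta$ of $\bar z$. Since $\delta$ is arbitrary, any minimizer $\hat z=(\hat m,\hat k)$ satisfies $\|\hat z-\bar z\|\to0$. Thus

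$$D(\hat z)\to1/\ell,\qquad\hat m^\top m^*\to2\alpha S,\qquad\|\hat m\|^2/2\to\alpha^2(S+\gamma).$$

Lemma 2(ii) gives the length and (3).

**Case (b).** Apply the same argument on $\mathbb R^{d+1}$ with $\bar z=\tilde z$. The unconstrained minimizers of $G_N$ form a nonempty set within $o_P(1)$ of $\tilde z$. On this set, $D_L\to1+\bar\omega-S-\gamma<0$. With probability tending to one, the set therefore misses $\mathcal Z$.

A minimizer over the open set $\mathcal Z$ would be an unconstrained minimizer, by convexity. So none exists.

A finite convex function with a nonempty bounded set of minimizers has bounded sublevel sets. Every minimizing sequence in $\mathcal Z$ is thus bounded, and all its limit points lie on $\partial\mathcal Z$. Hence $D_L\to0$ and $h\to0$. ∎

For $\lambda=1$ and $\eta=0$, the unconstrained minimizer is the maximum likelihood reward of two-stage RLHF. Its log-partition function is $\Psi_L(\hat z)$. Lemma 2(i) then gives the claims about RLHF in Section 4.1.

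## F Proof of Theorem 4

Write $J_m$ for the target when the true reward is $\beta m^\top M$. The Gibbs variational principle and Lemma 2(ii), applied with $\bar\omega=\bar\omega_0$, give

$$\frac1\beta\max_\pi J_m(\pi)=\log\mathbb E_{\rm ref}\,e^{m^\top M-\bar\omega_0|a|/L}=-\log\big(1+\bar\omega_0-\|m\|^2/2\big)+o(1),\tag{10}$$

uniformly on $\|m\|^2\le2S$. In particular, $\max_\pi J(\pi)/\beta\to-\log\Delta$.

**(b)** The bracket in (3) is uniquely minimized at $\alpha_\star=S/(S+\gamma)$, where it equals $1/\ell_\star$. So $j$ has the unique maximizer $(\alpha_\star,\ell_\star)$, with value $\log\ell_\star$. The corresponding error is $-\log(\Delta\ell_\star)=\mathcal E_\star$.

The relation $\alpha_\star=1/(1+\bar\eta\ell_\star)$ determines $\bar\eta$. Equation (2) then determines $\bar\omega$. The resulting pair is (4).

**(a)** Draw $m^*$ uniformly from the sphere of radius $\sqrt{2S}$. Condition on the data and on the algorithm's own randomness.

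*Reduction to one direction.* We may assume that $\hat\pi$ has finite KL divergence. Then $\mathbb E_{\hat\pi}M$ exists, because $M$ has exponential moments under $\pi_{\rm ref}$. Let $u$ be a unit vector in its direction, chosen arbitrarily if it is zero.

The value $J_{m^*}(\hat\pi)$ does not change if $m^*$ is replaced by its projection $(u^\top m^*)u$. By (10),

$$J_{m^*}(\hat\pi)/\beta\le-\log\big[1+\bar\omega_0-(u^\top m^*)^2/2\big]+o(1).\tag{11}$$

*The posterior.* Apply Lemma 4 with $\lambda=1$ and $k=0$. The quadratic term is constant on the sphere. So the posterior density of $m^*$, relative to the uniform law, is proportional to

$$\exp\Big\{\frac{\beta^2N}2\big[m^\top\tilde m+o_P(1)\big]\Big\},$$

with an error that is uniform in $m$.

Let $e_1=\tilde m/\|\tilde m\|$. Choose a unit vector $e_2\perp e_1$ with $u\in{\rm span}(e_1,e_2)$, and put $t_j=e_j^\top m^*/\sqrt{2S}$. Under the uniform law, $t=(t_1,t_2)$ has density proportional to $(1-\|t\|^2)^{(d-4)/2}$ on the unit disc. By Lemma 3, its posterior density is proportional to $\exp\{(d-4)[H(t)+o_P(1)]\}$, where

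$$H(t)=\frac{\sqrt{S(S+\gamma)}}\gamma\,t_1+\frac12\log(1-\|t\|^2).$$

The function $H$ is strictly concave, with maximizer $t^\circ=(\sqrt{S/(S+\gamma)},\,0)$. Its supremum outside any neighbourhood of $t^\circ$ is strictly below its infimum on a sufficiently small disc around $t^\circ$. The posterior mass outside that neighbourhood therefore tends to zero. Hence

$$\frac{(u^\top m^*)^2}2\le S\|t\|^2\to\frac{S^2}{S+\gamma}.$$

*Conclusion.* By (11), $J_{m^*}(\hat\pi)/\beta\le\log\ell_\star+o_P(1)$. So $\mathcal E(\hat\pi)\ge\mathcal E_\star-\epsilon$ with probability tending to one, averaged over the prior. For each $N$, some $m^*$ on the sphere gives at least the average probability. ∎
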